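# Finite-Sample Ordering of Restricted Maximum Likelihood and Maximum Likelihood Estimators in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted maximum likelihood (REML) is used in generalized linear mixed models (GLMMs) in the expectation that it raises the maximum likelihood (ML) estimate of the random-effect variance. We ask whether it always does. Consider a canonical random-intercept model with a concave variance function, a saturated between-cluster design, and equal cluster sizes within each group. We prove that the ratio of the exact restricted likelihood to the profile likelihood is strictly increasing in the variance, for every data set on which the restricted likelihood is finite. Hence the REML estimate is never below the ML estimate. This covers logistic and Poisson models, and in the Poisson case the cluster sizes may differ by a factor of 16. None of the three hypotheses can simply be dropped: without any one of them, there are correctly specified models in which REML is strictly below ML with probability tending to one. In particular, for logistic and Poisson models with an intercept and equal cluster sizes, the ordering holds for all data sets if and only if the between-cluster design is saturated.

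## 1. Introduction

Random-intercept GLMMs are the standard models for clustered binary and count data. Their variance component measures heterogeneity between clusters and drives the standard errors of cluster-level effects. Since ML tends to underestimate it, there has long been interest in carrying over REML from linear mixed models (LMMs) [1, 2].

Several extensions exist. One may integrate the likelihood over the fixed effects [3], linearize the model [4], correct the profile score [5], or modify the profile likelihood [6]. Maestrini, Hui and Welsh [7] review these constructions and find by simulation that they reduce the bias of ML to a similar degree. The available theory is asymptotic. Jiang, Wand and Bhaskaran [8] treat ML when both the number and the size of the clusters grow. Gao, Mo and Lyu [9] study REML, defined by exact integration, in the same kind of regime. They obtain $p/(2\sigma_\alpha^2)$ as the leading term of the REML adjustment to the score for the random-effect variance $\sigma_\alpha^2$, where $p$ is the number of between-cluster coefficients.

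REML matters most, however, when clusters are few. This suggests a question that expansions and simulations cannot settle: *on a given data set, must the REML estimate of $\sigma_\alpha^2$ be at least the ML estimate?* In an LMM with known error variance the answer is yes for every design. The two criteria differ by $-\frac12\log\det(\mathbf X^\top\mathbf V^{-1}\mathbf X)$ plus a constant [2], and the covariance matrix $\mathbf V$ increases with $\sigma_\alpha^2$. In a GLMM the difference depends on the responses and has no closed form. We know of no earlier finite-sample result on its monotonicity.

Let $y_{ij}$, $j=1,\dots,m_i$, be the responses in cluster $i=1,\dots,g$, with total $y_i$. Given the random effect $\alpha_i$, they are modelled as independent with density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a fixed measure. Here
$$\eta_i=\mathbf x_i^\top\boldsymbol\beta+\alpha_i,$$
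and $\mathbf x_i$ is a $p$-vector of between-cluster covariates. A known dispersion parameter can be absorbed into $y$ and $b$. Write $t=\sigma_\alpha^2\in[0,\infty)$ and let $Z\sim N(0,1)$. With Gaussian random effects, the marginal log-likelihood is
$$\ell(\boldsymbol\beta,t)=\sum_{i=1}^g\log \mathrm E\exp\{y_i(\mathbf x_i^\top\boldsymbol\beta+\sqrt tZ)-m_ib(\mathbf x_i^\top\boldsymbol\beta+\sqrt tZ)\}.$$
As in [9], the profile and restricted criteria are
$$\ell_P(t)=\max_{\boldsymbol\beta}\ell(\boldsymbol\beta,t),\qquad \ell_R(t)=\log\int e^{\ell(\boldsymbol\beta,t)}\,d\boldsymbol\beta .$$
Their derivatives are denoted by $\psi_P$ and $\psi_R$. Their global maximizers are the ML estimator $\hat t$ and the REML estimator $\hat t_R$.

Our method uses the fact that each cluster likelihood solves the heat equation with $t$ as time. Its logarithmic derivative therefore solves Burgers' equation [10]. It is classical that the heat flow preserves log-concavity [11], and Ellis and Newman [12] proved a third-order statement of this kind for even potentials. We need a different property: log-concavity of the *observed information* of a cluster. We prove that it too is preserved. The proof applies the maximum principle to combinations of logarithmic derivatives, in the manner of Li and Yau [13]. No result of [9] is used.

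The paper makes three contributions. First, for saturated designs with equal cluster sizes, we give a positive lower bound on $\psi_R-\psi_P$ that holds for each data set and is attained in the LMM. Second, for Poisson responses, we extend the bound to substantially unequal clusters. Third, we show that an unsaturated design, severe imbalance, or a non-concave variance function can each reverse the ordering under a correctly specified model.

Section 2 states the results, Section 3 explains their use, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Ordering Results

A dot marks a true parameter value. We impose the following conditions.

**Condition A**

1. The function $b$ is finite on $\mathbb R$ with $b^{(2)}>0$. The ratio $b^{(3)}/b^{(2)}$ is nonincreasing, and both $b^{(3)}/b^{(2)}$ and $b^{(4)}/b^{(2)}$ are bounded.
2. The design is saturated: the $\mathbf x_i$ take exactly $p$ distinct values, and these are linearly independent. Clusters sharing a value form a *group*.
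3. In each group, the average response lies in the open interval $b^{(1)}(\mathbb R)$.

The ratio $b^{(3)}/b^{(2)}$ is the slope of the variance function, so the substance of A1 is that the variance function is concave. For Gaussian, Poisson and Bernoulli responses the ratio is $0$, $1$ and $-\tanh(\eta/2)$, and A1 holds. Condition A2 covers the one-way model, parallel-arm cluster trials, and factorial designs with all interactions. For Poisson and Bernoulli data, A3 excludes only a group whose responses are all zero or, in the Bernoulli case, all one. In that event $\ell_R\equiv\infty$.

For $t>0$, average the conditional variance $\operatorname{Var}(\alpha_i\mid y_i;\boldsymbol\beta,t)$ over the clusters of group $s$. Then average over $\boldsymbol\beta$ with density proportional to $e^{\ell(\boldsymbol\beta,t)}$. Call the result $v_s(t)$.

**Theorem 1.** *Suppose Condition A holds and the cluster sizes are equal within each group. Then $\ell_P$ and $\ell_R$ are finite and continuous on $[0,\infty)$, and for every $t>0$,*
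$$\psi_R(t)-\psi_P(t)\ \ge\ \frac1{2t}\sum_{s=1}^p\Big\{1-\frac{v_s(t)}t\Big\}\ >\ 0. \tag{1}$$
*For Gaussian responses the first inequality is an equality.*

**Theorem 2.** *Suppose the responses are Poisson and Condition A holds. Let the $m_i$ be arbitrary positive sizes or exposures, and let $D_s$ be the logarithm of the ratio of the largest to the smallest $m_i$ in group $s$. If $D_s^2<8$ for all $s$, then $\ell_P$ and $\ell_R$ are finite and continuous on $[0,\infty)$, and for every $t>0$,*
$$\psi_R(t)-\psi_P(t)\ \ge\ \frac1{2t}\sum_{s=1}^p\Big(1-\frac{D_s^2}8\Big)\Big\{1-\frac{v_s(t)}t\Big\}\ >\ 0 .$$
*This applies whenever the sizes within each group differ by a factor of at most 16.*

**Corollary 3.** *Under the hypotheses of either theorem, let $\hat t$ and $\hat t_R$ be any maximizers of $\ell_P$ and $\ell_R$. Then:*

*(i) $\hat t_R\ge\hat t$, with strict inequality if $\hat t>0$;*

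*(ii) $\ell_R(\hat t_R)-\ell_R(0)\ge\ell_P(\hat t)-\ell_P(0)$;*

*(iii) for each $c>0$, the infimum and supremum of $\{t:\ell_R(t)\ge\ell_R(\hat t_R)-c\}$ are at least those of $\{t:\ell_P(t)\ge\ell_P(\hat t)-c\}$.*

For the converse results, consider a *sampling scheme* with finitely many cluster types $(\mathbf x_s,m_s)$, $s=1,\dots,K$. The proportion of type $s$ tends to $f_s>0$ as $g\to\infty$. The data follow the model with parameter $\dot{\boldsymbol\beta}$ and independent $\alpha_i\sim N(0,\dot t)$, where $\dot t>0$. Call the scheme *reversing* if, with probability tending to one, both criteria attain their maxima and every maximizer of $\ell_R$ is strictly smaller than every maximizer of $\ell_P$.

**Theorem 4.**

*(a) (Design.) Let $\mathbf x_1,\dots,\mathbf x_K$ be distinct vectors with first coordinate one that span $\mathbb R^p$, with $K>p$. Let all clusters have size $m\ge2$. For Bernoulli responses and any $\dot t>0$, and for Poisson responses and any $\dot t>8p-4$, some choice of $\dot{\boldsymbol\beta}$ and $(f_s)$ is reversing.*

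*(b) (Imbalance.) In the intercept-only Bernoulli or Poisson model, for any $\dot t>2$, there is a reversing scheme with two cluster sizes.*

*(c) (Variance function.) Let the responses take values in $\{-1,0,1\}$, with $b(\eta)=\log(1+2q\cosh\eta)$. Take the intercept-only model with a common cluster size, $\dot\beta=0$ and any $\dot t>0$. This scheme is reversing for all sufficiently small $q>0$.*

Corollary 3 and Theorem 4(a) together classify the designs.

**Corollary 5.** *Consider Bernoulli or Poisson clusters of common size $m\ge2$. Fix distinct covariate values $\mathbf x_1,\dots,\mathbf x_K$ with first coordinate one that span $\mathbb R^p$. The inequality $\hat t_R\ge\hat t$ holds for every data set on these values for which both estimators exist if and only if $K=p$.*

We add four remarks.

1. Theorems 1 and 2 assume nothing about how the data arose. In particular, the true random effects need not be normal or have any moments.

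2. The lower bound in (1) is the adjustment $p/(2\sigma_\alpha^2)$ of [9], discounted by the fraction $v_s/t$ of the random-effect variance that the data leave unresolved. Theorem 4 keeps the cluster sizes fixed, so it concerns a different regime from [9].

3. The conclusions of Corollary 3 also hold for the Cox–Reid criterion [14], $\ell_P-\frac12\log\det\mathbf D$, in place of $\ell_R$. Here $\mathbf D(t)=-\nabla^2_{\boldsymbol\beta}\ell$ is evaluated on the profile path. See the end of Section A.1.

4. In the Poisson model one may add within-cluster covariates $\mathbf x_1^{(w)},\dots,\mathbf x_m^{(w)}$ common to all clusters, such as a time trend. Shifting each group's linear predictor by $\log\{m^{-1}\sum_j\exp(\mathbf x_j^{(w)\top}\boldsymbol\beta^{(w)})\}$ has unit Jacobian. It splits off a concave term in $\boldsymbol\beta^{(w)}$ that is free of $t$. If that term has a unique maximizer, $\ell_P$ and $\ell_R$ change only by constants.

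## 3. Interpreting and using the results

In the setting of Corollary 3, REML returns a zero variance only if ML does. Its likelihood ratio statistic for homogeneity is at least that of ML, and its likelihood intervals are shifted to the right. Wald intervals whose length is a fixed multiple of $\hat\sigma_\alpha$, such as those for between-cluster coefficients in [9], are never shorter under REML. A computation that returns $\hat t_R<\hat t$ in this setting must reflect an error of approximation or optimization.

The reversals have a simple interpretation. The ratio $e^{\ell_R-\ell_P}$ is the effective volume of the likelihood in $\boldsymbol\beta$, so REML favours values of $t$ at which the fixed effects are poorly determined. In an LMM, raising $t$ never adds information. A cluster with rare events, by contrast, carries information of about $me^{\eta+t/2}$ on its fixed linear predictor $\eta$, and this *increases* with $t$.

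In a saturated balanced design, the fitted $\eta$ falls as $t$ grows and offsets the gain. If the fit is held in place by other covariate values, or by much larger clusters, the gain can survive. REML then penalizes large variances.

## 4. Discussion

For logistic and Poisson models with equal cluster sizes, the usual expectation about REML is a finite-sample theorem precisely for saturated between-cluster designs. The results concern the exact integrals and the direction of the correction. They do not compare the risks of the two estimators.

The schemes in Theorem 4 use rare outcomes and may have very uneven proportions, so they do not show that reversals are common in practice. We do not claim that the factor 16, or the thresholds on $\dot t$, are best possible. We have not proved an analogue of Theorem 2 for binary responses, where a change of cluster size is not a shift of the linear predictor. Non-canonical links and random slopes also remain open.

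## Appendix A: Proofs

We prove the theorems first and the supporting lemmas in Sections A.5 and A.6. The letter $C$ denotes a finite positive constant that may change from line to line.

Let $B$ be smooth on $\mathbb R$ with $B''>0$, and suppose its first four derivatives grow at most exponentially. This is true of $B=mb$ under A1 and in Theorem 4(c). With primes denoting derivatives in $z$, define
$$L(z,t)=\mathrm E\,e^{-B(z+\sqrt tZ)},\qquad \lambda=-(\log L)',\qquad w=\lambda',$$
$$\kappa=w'/w,\qquad \nu=-\kappa',\qquad c=z-t\lambda+t\kappa/2,\qquad \varphi=c'=1-tw-t\nu/2 .$$

### A.1. Proof of Theorem 1

By A2, the $p$ group linear predictors are an invertible linear function of $\boldsymbol\beta$. Hence $\ell_P$ and, up to a constant, $\ell_R$ are sums over groups. It suffices to treat one group of $g$ clusters with linear predictor $\mu$.

To prepare for Theorem 2, write $m_ib(a)=B(a+o_i)$. For Theorem 1, $B=mb$ and $o_i=0$. Completing the square in the Gaussian integral gives
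$$\ell(\mu,t)=\sum_i\{y_i\mu+ty_i^2/2+\log L(z_i,t)\},\qquad z_i=\mu+o_i+ty_i. \tag{2}$$
A subscript $i$ denotes evaluation at $(z_i,t)$, and primes also denote derivatives in $\mu$. Put $r_i=y_i-\lambda_i$ and
$$T=-\ell'=-\sum_ir_i,\qquad W=T'=\sum_iw_i,\qquad S=2\partial_t\ell=\sum_i(r_i^2-w_i).$$
The last identity holds because each cluster likelihood solves the heat equation in $(\mu,t)$.

By Lemma 1, $W>0$, and $T\to\sum_i\{m_ib^{(1)}(\pm\infty)-y_i\}$ as $\mu\to\pm\infty$. These limits have opposite signs by A3, so $\ell(\cdot,t)$ has a unique maximizer $\mu(t)$. Concavity and continuity give $\ell\le C-|\mu|/C$, locally uniformly in $t\ge0$. Thus both criteria are finite and continuous.

Since $w<1/t$, we have $|S|\le C(1+\mu^2)$ locally uniformly in $t>0$, and we may differentiate under the integral. Let $\mathrm E_*$ denote expectation over $\mu$ with density proportional to $e^\ell$. Then
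$$2(\psi_R-\psi_P)=\mathrm E_*S-S(\mu(t)),\qquad \mathrm E_*T=0,\qquad \mathrm E_*T^2=\mathrm E_*W, \tag{3}$$
where the last two identities follow by integration by parts.

We show that $S$ is a strongly convex function of $T$. Let $h_i=w_i/W$, and write $\mathrm E_h$ and $\operatorname{Cov}_h$ for moments over $i$ with these weights. Since $r_i'=-w_i$ and $w_i'=w_i\kappa_i$,
$$\Phi:=\frac{S'}{T'}=\sum_ih_i\chi_i,\qquad \chi_i=-2r_i-\kappa_i=\frac2t(\mu+o_i-c_i).$$
Using $\chi_i'=2w_i+\nu_i$ and $h_i'=h_i(\kappa_i-\mathrm E_h\kappa)$, we obtain
$$\Phi'=\mathrm E_h(2w+\nu)+\frac2t\operatorname{Cov}_h(o-c,\kappa). \tag{4}$$

By Lemma 3, $c(\cdot,t)$ is nondecreasing and $\kappa(\cdot,t)$ is nonincreasing. As $o_i=0$, the covariance in (4) is nonnegative. Also $\nu\ge0$, and $\mathrm E_hw=\sum_iw_i^2/W\ge W/g$. Therefore, with $\vartheta=1$,
$$\Phi'\ge\vartheta\,\mathrm E_h(2w+\nu)\ge2\vartheta W/g. \tag{5}$$
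This says that $S-\vartheta T^2/g$ is convex in $T$. It lies above its tangent at $T=0$:
$$S\ge S(\mu(t))+\Phi(\mu(t))\,T+\vartheta T^2/g .$$
Taking expectations and using (3) gives
$$\psi_R-\psi_P\ge\vartheta\,\mathrm E_*W/(2g)>0. \tag{6}$$

The conditional law of $\mu+o_i+\alpha_i$ given $y_i$ is the law $Q_{z_i,t}$ of Lemma 1. Hence $\mathrm E_*W/g=1/t-v_s(t)/t^2$, and (1) follows. For Gaussian responses $w$ is constant in $z$, so equality holds throughout. ∎

For Remark 3, note that $\partial_tT=-S'/2=-W\Phi/2$. Hence $d\mu(t)/dt=\Phi/2$ and $\partial_tW=-(W\Phi)'/2$. It follows that
$$-\frac12\frac d{dt}\log W(\mu(t),t)=\frac{\Phi'}4,$$
which is positive whenever (5) holds with $\vartheta>0$.

### A.2. Proof of Theorem 2

Take $B(a)=e^a$ and $o_i=\log m_i$, so that the $o_i$ lie in an interval of length $D$. The argument of Section A.1 applies once (5) is established with $\vartheta=1-D^2/8$.

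Put $\varepsilon=1-\kappa$. By Lemmas 3 and 4, $\varepsilon$ is positive and nondecreasing in $z$ for $t>0$, and
$$(c-\log\varepsilon)'=\varphi-\nu/\varepsilon\ge0 .$$
Thus $\operatorname{Cov}_h(c-\log\varepsilon,\varepsilon)\ge0$, and
$$\operatorname{Cov}_h(o-c,\kappa)=\operatorname{Cov}_h(c-o,\varepsilon)\ge\operatorname{Cov}_h(\log\varepsilon,\varepsilon)-\operatorname{Cov}_h(o,\varepsilon).$$

Let $\bar\varepsilon=\mathrm E_h\varepsilon$, $\tilde h_i=h_i\varepsilon_i/\bar\varepsilon$ and $x=\sum_i|\tilde h_i-h_i|$. Pinsker's inequality bounds each of the two Kullback–Leibler divergences between $h$ and $\tilde h$ below by $x^2/2$. Hence
$$\operatorname{Cov}_h(\log\varepsilon,\varepsilon)=\bar\varepsilon\sum_i(\tilde h_i-h_i)\log\frac{\tilde h_i}{h_i}\ge\bar\varepsilon x^2 .$$
On the other hand,
$$\operatorname{Cov}_h(o,\varepsilon)=\bar\varepsilon\sum_i(\tilde h_i-h_i)o_i\le\bar\varepsilon Dx/2 .$$
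Since $x^2-Dx/2\ge-D^2/16$, Lemma 4(d) gives
$$\frac2t\operatorname{Cov}_h(o-c,\kappa)\ge-\frac{D^2}8\,\frac{\bar\varepsilon}t\ge-\frac{D^2}8\,\mathrm E_h(2w+\nu).$$
Substitution in (4) proves (5), and hence (6). Finally, $(\log16)^2<8$. ∎

### A.3. Proof of Corollary 3

The function $\ell_R-\ell_P$ is strictly increasing. Hence $\ell_R(t)<\ell_R(\hat t)$ for $t<\hat t$. If $\hat t>0$, then also $\psi_R(\hat t)>\psi_P(\hat t)=0$. This proves (i). Part (ii) follows from $\ell_R(\hat t)-\ell_R(0)\ge\ell_P(\hat t)-\ell_P(0)$.

For (iii), monotonicity gives
$$\ell_R(t)-\ell_R(\hat t_R)\ge\ell_P(t)-\ell_P(\hat t_R)\ge\ell_P(t)-\ell_P(\hat t)\qquad(t\ge\hat t_R),$$
$$\ell_P(t)-\ell_P(\hat t)\ge\ell_R(t)-\ell_R(\hat t)\ge\ell_R(t)-\ell_R(\hat t_R)\qquad(t\le\hat t).$$
The first line orders the suprema and the second orders the infima. ∎

### A.4. Proof of Theorem 4

Consider a cluster of size $m$ with fixed linear predictor $\eta$ and total $Y$. Take $B=mb$, evaluate $\lambda$ and $w$ at $(\eta+tY,t)$, and let $r=Y-\lambda$. At fixed $(\eta,Y)$, the heat equation gives
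$$\partial_tr=-w'/2-rw,\qquad \partial_tw=w''/2+rw'-w^2. \tag{7}$$
Taking expectations at the true parameter, define
$$\omega=\mathrm Ew,\qquad(\bar\kappa,\gamma,\rho)=\omega^{-1}\mathrm E(w',\partial_tw,\partial_tr).$$

For a sampling scheme, put
$$d_s=f_s\omega_s,\qquad \mathbf J=\sum_sd_s\mathbf x_s\mathbf x_s^\top,\qquad H_s=d_s\mathbf x_s^\top\mathbf J^{-1}\mathbf x_s,$$
so that $\sum_sH_s=p$. Let $\hat\rho_s$ be the fitted values in the least squares regression of $\rho_s$ on $\mathbf x_s$ with weights $d_s$. By Lemma 5, the scheme is reversing if
$$\Gamma=\sum_sH_s(\gamma_s+\bar\kappa_s\hat\rho_s)>0. \tag{8}$$

Rescaling all the $d_s$ leaves $\Gamma$ unchanged, so any positive weights can be realized by taking $f_s\propto d_s/\omega_s$. For fixed weights, $\Gamma$ is continuous in the triples $(\bar\kappa_s,\gamma_s,\rho_s)$. It therefore suffices to verify (8) with the triples replaced by the limits in Lemma 6. Below, $e_s$ denotes the residual when the indicator $1_{\{s=1\}}$ is regressed on $\mathbf x_s$ with weights $d_s$.

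*Part (a).* Some extreme point of the convex hull of the $\mathbf x_s$ lies in the span of the other $\mathbf x_s$. This is clear if there are more than $p$ extreme points. Otherwise another $\mathbf x_s$ is a convex combination of them, and any extreme point with a positive coefficient will do.

Call this point $\mathbf x_1$, and relabel so that $\mathbf x_2,\dots,\mathbf x_{p+1}$ is a basis. Write $\mathbf x_1=\sum_{s=2}^{p+1}\xi_s\mathbf x_s$. The $\xi_s$ sum to one, so we may assume $\xi_2>0$. By strict separation, there is a $\boldsymbol\beta_*$ with $\mathbf x_1^\top\boldsymbol\beta_*<0<\mathbf x_s^\top\boldsymbol\beta_*$ for all $s\ge2$. We take $\dot{\boldsymbol\beta}$ to be a large multiple of $\boldsymbol\beta_*$.

Choose $d_1=1$, $d_2=\xi_2^2$, $d_s=N$ for $3\le s\le p+1$, and $d_s=1/N$ otherwise. In coordinates in which $\mathbf x_2,\dots,\mathbf x_{p+1}$ is the standard basis, $\mathbf J^{-1}\to\mathbf x_2\mathbf x_2^\top/(2\xi_2^2)$ as $N\to\infty$. Hence
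$$H_1,\,H_2,\,e_1\to\tfrac12,\qquad e_2\to-1/(2\xi_2),\qquad H_se_s\to0\quad(s\ge3).$$

For Bernoulli responses, the limiting triples are $(1,\frac12,-\frac12)$ for $s=1$ and $(-1,\frac12,\frac12)$ otherwise. Thus $\hat\rho_s=\rho_s+e_s$ and $\gamma_s+\bar\kappa_s\rho_s=0$, so
$$\Gamma=\sum_sH_s\bar\kappa_se_s\to\frac14+\frac1{4\xi_2}>0 .$$
For Poisson responses, the triples are $(1,\frac12,-\frac12)$ for $s=1$ and $(0,-1/\dot t,0)$ otherwise. Thus $\hat\rho_1=(e_1-1)/2$, and
$$\Gamma=H_1e_1/2-(p-H_1)/\dot t. \tag{9}$$
This tends to $1/8-(p-\frac12)/\dot t$, which is positive for $\dot t>8p-4$. In both cases we fix a large $N$ first and then the multiple of $\boldsymbol\beta_*$.

*Part (b).* Take $m_1=2$. Choose $\dot\beta$ large and negative, and then $m_2$ large. The limiting triples are $(1,\frac12,-\frac12)$ and $(0,-1/\dot t,0)$. Formula (9), with $p=1$ and $e_1=1-H_1$, gives
$$\Gamma=(1-H_1)(H_1/2-1/\dot t).$$
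This is positive for weights with $2/\dot t<H_1<1$.

*Part (c).* Here $K=p=1$, and the limiting triple $(0,\frac12,0)$ gives $\Gamma=\frac12$. ∎

### A.5. Lemmas for the Cluster Likelihood

**Lemma 1.** *For $t>0$, let $Q=Q_{z,t}$ have density proportional to $\exp\{-B(a)-(a-z)^2/(2t)\}$.*

*(i) We have $w=1/t-\operatorname{Var}_Q(a)/t^2$ and $0<w<1/t$.*

*(ii) Each central moment of $Q$ and each $z$-derivative of $w$ is bounded, uniformly in $z$, in $B$, and in $t$ in a compact subset of $(0,\infty)$.*

*(iii) As $z\to\pm\infty$, $\lambda(z,t)\to B'(\pm\infty)$.*

*(iv) The functions $\lambda,w,w',w''$ are continuous on $\mathbb R\times[0,\infty)$. On bounded $t$-intervals they are at most $Ce^{C|z|}$ in absolute value.*

*Proof.* Differentiating $L$ in its two convolution forms gives $\lambda=(z-\mathrm E_Qa)/t=\mathrm E_QB'(a)$. The laws $Q_{z,t}$ form an exponential family with natural parameter $z/t$. A further differentiation therefore gives the formula in (i), and also $w=\operatorname{Cov}_Q\{a,B'(a)\}/t>0$.

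Every exponential tilt of $Q$ thus has variance below $t$, whence
$$\mathrm E_Qe^{u(a-\mathrm E_Qa)}\le e^{u^2t/2}\qquad(u\in\mathbb R). \tag{10}$$
For $j\ge1$, $-t^{j+2}w^{(j)}$ is the cumulant of $Q$ of order $j+2$. This proves (ii).

The family $Q_{z,t}$ is stochastically increasing and escapes to $\pm\infty$ with $z$. Monotone convergence gives (iii).

Continuity in (iv) follows by dominated convergence. For $j\le4$, $L^{(j)}/L$ is the $Q$-expectation of a polynomial in $B',\dots,B^{(4)}$, so it is at most $C\,\mathrm E_Qe^{C|a|}$ in absolute value. By (i), $|\mathrm E_Qa|\le|z|+t|\lambda(0,t)|$. The growth bound now follows from (10). ∎

Let $\mathcal M=\partial_t-\frac12\partial_z^2+\lambda\partial_z$. We use the following version of the maximum principle.

**Lemma 2.** *Let $u$ be continuous on $\mathbb R\times[0,t_1]$ and smooth for $t>0$, with $u(\cdot,0)\le0$ and $u\le Ce^{C|z|}$. If $\mathcal Mu\le C(u+|u'|)$ wherever $u>0$, then $u\le0$.*

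*Proof.* Let $G=\delta e^{Mt}\cosh(Nz)$, with $\delta>0$ and $N=C+1$. If $u\ge G$ somewhere, the growth bound yields a first contact, at a time $t>0$ and a finite $z$. There $u=G$, $u'=G'$, $u''\le G''$ and $\partial_tu\ge\partial_tG$.

As $\lambda$ is increasing in $z$, we have $\lambda\tanh(Nz)\ge-|\lambda(0,t)|$. At the contact point, therefore,
$$\{M-N^2/2-N|\lambda(0,t)|\}G\le\mathcal Mu\le C(1+N)G .$$
This is impossible for a large $M$ not depending on $\delta$. Let $\delta\to0$. ∎

**Lemma 3.** *Let $B=mb$, with $b$ satisfying A1. Then $\kappa$ and $\nu$ are bounded, $\nu\ge0$, and $\varphi\ge0$. In particular, $w(\cdot,t)$ is log-concave for every $t\ge0$.*

*Proof.* The heat equation $\partial_tL=L''/2$ gives $\mathcal M\lambda=0$. Differentiating three times in $z$,
$$\mathcal Mw=-w^2,\qquad \mathcal Mw'=-3ww',\qquad \mathcal Mw''=-4ww''-3(w')^2 .$$
Choose $A>0$ with $|B'''|\le AB''$ and $|B''''|\le A^2B''$. For $u=\pm w'-Aw$ we have $\mathcal Mu=-3wu-2Aw^2$. Lemmas 1(iv) and 2 then give $|w'|\le Aw$. Next, for $u=\pm w''-A^2w$,
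$$\mathcal Mu=-4wu-3A^2w^2\mp3(w')^2\le-4wu,$$
so $|w''|\le A^2w$. Thus $|\kappa|\le A$ and $|\nu|=|\kappa^2-w''/w|\le2A^2$.

Since $\kappa$ is bounded, Lemma 2 also holds with $\mathcal M$ replaced by $\mathcal L=\mathcal M-\kappa\partial_z$. The equations above yield
$$\begin{aligned}
\mathcal Lw&=-w^2-w\kappa^2, &\qquad \mathcal L\kappa&=-2w\kappa,\\
\mathcal L\nu&=-\nu^2-3w\nu+2w\kappa^2, &\qquad \mathcal L\varphi&=\nu/2-(\nu+w)\varphi .
\end{aligned} \tag{11}$$

The function $u=-\nu$ is nonpositive at $t=0$ by A1. Wherever it is positive,
$$\mathcal Lu=u^2-3wu-2w\kappa^2\le2A^2u .$$
Hence $\nu\ge0$. Finally, $u=-\varphi$ starts at $-1$ and satisfies $\mathcal Lu=-\nu/2-(\nu+w)u$. Hence $\varphi\ge0$. ∎

**Lemma 4.** *Let $B(a)=e^a$, $\varepsilon=1-\kappa$ and $\tau=tw$. Then $0\le\kappa\le1$, and*
$$\text{(a) }\nu\le\kappa\varepsilon,\qquad \text{(b) }\tau(1+\kappa)\le\varepsilon,\qquad \text{(c) }\nu\le\varepsilon\varphi,\qquad \text{(d) }\varepsilon\le t(2w+\nu).$$

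*Proof.* We may take $A=1$ in Lemma 3, so $\kappa\le1$. Lemma 2 applied to $-\kappa$ gives $\kappa\ge0$.

In each of (a)–(d), let $u$ be the left side minus the right side. Each $u$ is bounded above and vanishes at $t=0$, so it remains to check the differential inequality of Lemma 2. We use (11), the product rule $\mathcal L(FG)=F\mathcal LG+G\mathcal LF-F'G'$, and
$$\varepsilon'=\nu,\qquad \tau'=\tau\kappa,\qquad \mathcal L\tau=w(1-\tau)-\tau\kappa^2,\qquad 0\le\tau<1 .$$

(a) We have $\mathcal Lu=-2\nu^2-w\nu-2wu\le-2wu$.

(b) We have
$$\mathcal Lu=-2wu-w\varepsilon(1-\tau)-\tau\kappa(\kappa+\kappa^2-\nu)\le-2wu,$$
because $\nu\le\kappa$ by (a).

(c) We have
$$\mathcal Lu=2w(\kappa^2-\varphi)-\varepsilon\nu/2+\nu\varphi'-(\nu+3w)u. \tag{12}$$
From $\varphi'=-\tau\kappa-t\nu'/2$ and $\nu'=u'+\nu\varphi+\varepsilon\varphi'$ we get
$$\varphi'=-\frac{2\tau\kappa+t\nu\varphi+tu'}{2+t\varepsilon}.$$
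Since $\varphi\ge0$ means $t\nu\le2(1-\tau)$, it follows that $\nu\varphi'\le|u'|$.

Next, (b) is equivalent to $\varepsilon\ge2\tau/(1+\tau)$. Together with $\kappa^2\le\kappa$, this gives
$$2w(\kappa^2-\varphi)-\frac{\varepsilon\nu}2\le2w(\tau-\varepsilon)+\nu\Big(\tau-\frac\varepsilon2\Big)\le\frac{w\tau\{t\nu-2(1-\tau)\}}{1+\tau}\le0 .$$
So (12) yields $\mathcal Lu\le|u'|$ wherever $u>0$.

(d) Here $u=\varepsilon-2(1-\varphi)$, and $\mathcal Lu=-w\varepsilon-\nu\kappa-(\nu+w)u\le-(\nu+w)u$. ∎

### A.6. Lemmas for Large Samples

**Lemma 5.** *Consider a sampling scheme whose covariates span $\mathbb R^p$. Let the responses be Poisson, or Bernoulli with all $m_s\ge2$, or as in Theorem 4(c). If $\Gamma>0$ in (8), the scheme is reversing.*

*Proof.* Realize the clusters of each type as an infinite independent sequence. The statements below hold almost surely for large $g$. Write $\boldsymbol\theta=(\boldsymbol\beta,t)$. Restore the constants in $\ell$, so that it is a sum of log-probabilities $\log P_s(y;\eta,t)\le0$ of cluster totals.

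*Uniform convergence.* The totals have all moments. By Jensen's inequality, $|\log P_s|$ is bounded by a polynomial in $|y|$ on compact parameter sets.

Lemma 1(i) gives $|r|\le|y|+|\lambda(\eta,t)|$. Moreover, $2\partial_t\log P_s=r^2-w$ reduces $t$-derivatives to $\eta$-derivatives. By Lemma 1(ii), every derivative of $\log P_s$ therefore has a polynomial envelope on compact sets with $t>0$. The uniform strong law applies to $\ell/g$ and to its derivatives on the respective sets.

*Identifiability.* The limit of $\ell/g$ is uniquely maximized at $\dot{\boldsymbol\theta}$, because each type's true distribution determines $(\eta,t)$:

- For Poisson totals, the first two factorial moments are $me^{\eta+t/2}$ and $m^2e^{2\eta+2t}$.
- For Bernoulli totals with $m\ge2$, the first two moments of the success probability are determined. At fixed $t$, the first moment determines $\eta$. Normal distribution functions with different variances cross exactly once, so equal first moments then force unequal second moments.
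- In Theorem 4(c), a zero mean forces $\eta=0$. The probability of a zero response is then strictly decreasing in $t$.

*Localization.* Let $y_0=0$ for the three-point family and $y_0=1$ otherwise. Then $P_s(y_0;\eta,0)\le Ce^{-|\eta|}$. Consequently
$$P_s(y_0;\eta,t)\le C\min(t^{-1/2},e^{t/2-|\eta|}), \tag{13}$$
and $\int P_s(y_0;\eta,t)\,d\eta$ is finite and free of $t$.

Remove $p$ clusters with total $y_0$ and linearly independent covariates, and call the remaining log-likelihood $\ell^-\ge\ell$. The bound (13) for the removed clusters shows that $\ell_R$ is finite and continuous. For every neighbourhood $U$ of $\dot{\boldsymbol\theta}$ there is a $\delta>0$ with
$$\sup_{\boldsymbol\theta\notin U}\ell^-(\boldsymbol\theta)\le\ell(\dot{\boldsymbol\theta})-\delta g. \tag{14}$$
On compact sets this follows from uniform convergence and identifiability. Outside a large compact set it follows from (13), since a positive fraction of each type has total $y_0$. In particular, ML maximizers exist and all converge to $\dot{\boldsymbol\theta}$.

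*The local adjustment.* Let $\boldsymbol\beta(t)$ be the profile path, and let $\mathbf D(t)=\sum_iw_i\mathbf x_i\mathbf x_i^\top$ along it. Then
$$\frac{d\boldsymbol\beta}{dt}=\mathbf D^{-1}\sum_i(\partial_tr_i)\mathbf x_i,\qquad \frac d{dt}\log\det\mathbf D=\sum_i\Big(\partial_tw_i+w_i'\,\mathbf x_i^\top\frac{d\boldsymbol\beta}{dt}\Big)\mathbf x_i^\top\mathbf D^{-1}\mathbf x_i .$$
Near $\dot t$, the last expression converges uniformly to a continuous function whose value at $\dot t$ is $\Gamma$.

Take $U=U_1\times U_2$, where $U_1$ is a closed ball about $\dot{\boldsymbol\beta}$ and $U_2\subset(0,\infty)$ is a closed interval about $\dot t$. Choose $U_2$ so small that, on it, this limit exceeds $\Gamma/2$ and the limiting profile path stays in the interior of $U_1$. Put $I(t)=\int_{U_1}e^\ell\,d\boldsymbol\beta$ for $t\in U_2$, and $I(t)=0$ otherwise. Integrating the removed factors and using (14),
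$$0\le e^{\ell_R(t)}-I(t)\le Ce^{\ell(\dot{\boldsymbol\theta})-\delta g}\qquad\text{for all }t\ge0. \tag{15}$$

On $U$, the derivatives of $\ell/g$ are bounded and its Hessian in $\boldsymbol\beta$ is uniformly negative definite. Laplace's method (see [15]) therefore applies uniformly on $U_2$, and gives $I(t)\ge C^{-1}g^{-p/2}e^{\ell_P(t)}$. Let $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta(t)$, where $\boldsymbol\beta$ has density $e^\ell/I$ on $U_1$. The same method gives $\mathrm E\|\boldsymbol\Delta\|^3=O(g^{-3/2})$ and
$$\mathrm E\boldsymbol\Delta\boldsymbol\Delta^\top=\mathbf D^{-1}+o(g^{-1}),\qquad \mathrm E\boldsymbol\Delta=\tfrac12\mathbf D^{-1}\big[\operatorname{tr}(\mathbf D^{-1}\partial_{\beta_j}\nabla^2_{\boldsymbol\beta}\ell)\big]_{j=1}^p+o(g^{-1}).$$
Now $d\log I/dt=\mathrm E\,\partial_t\ell$. Expanding $\partial_t\ell$ to second order in $\boldsymbol\Delta$ yields
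$$\frac d{dt}(\log I-\ell_P)=-\frac12\frac d{dt}\log\det\mathbf D+o(1)\le-\frac\Gamma5\qquad\text{on }U_2. \tag{16}$$

*Conclusion.* Let $\hat t$ be any ML maximizer and put $t_-=\hat t-g^{-2}$. Since $\psi_P(\hat t)=0$ and $d\psi_P/dt=O(g)$, we have $\ell_P(t_-)=\ell_P(\hat t)-O(g^{-3})$. By (16), for $t\in U_2$ with $t\ge\hat t$,
$$\log I(t_-)-\log I(t)\ge\Gamma g^{-2}/6 .$$
Hence $I(t_-)-I(t)\ge C^{-1}g^{-2-p/2}e^{\ell(\dot{\boldsymbol\theta})}$ for all $t\ge\hat t$. This exceeds the remainder in (15), so $\sup_{t\ge\hat t}\ell_R(t)<\ell_R(t_-)$. By continuity, $\ell_R$ attains its maximum, and does so only in $[0,\hat t)$. ∎

**Lemma 6.** *Fix $t>0$. The triple $(\bar\kappa,\gamma,\rho)$ has the following limits.*

*(i) For Poisson or Bernoulli responses with $m$ fixed, it tends to $(1,\frac12,-\frac12)$ as $\eta\to-\infty$. For Bernoulli responses it tends to $(-1,\frac12,\frac12)$ as $\eta\to\infty$.*

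*(ii) It tends to $(0,-1/t,0)$ for Poisson responses as $me^\eta\to\infty$, and for Bernoulli responses as $m\to\infty$ with $\eta$ fixed.*

*(iii) In Theorem 4(c), it tends to $(0,\frac12,0)$ as $q\to0$.*

*Proof.* (i) Put $x=me^z$. Then $L$ equals $\mathrm E\exp(-xe^{\sqrt tZ})$ or $\mathrm E(1+xe^{\sqrt tZ}/m)^{-m}$. Both are smooth in $(x,t)$ up to $x=0$, so $\log L=-xe^{t/2}+x^2R(x,t)$ with $R$ smooth. Let $\zeta=me^{\eta+t/2}\to0$. On $\{Y=0\}$,
$$(w,w',\partial_tw,\partial_tr)=\zeta\,(1,1,\tfrac12,-\tfrac12)+O(\zeta^2).$$
On $\{Y=1\}$ these quantities are $O(\zeta)$, and $\Pr(Y\ge1)=O(\zeta)$. On $\{Y\ge2\}$ they are $O(Y)$, by (7) and Lemma 1, and
$$\mathrm E\,Y1_{\{Y\ge2\}}\le\mathrm E\,Y(Y-1)=O(\zeta^2).$$
This gives the first limit. The second follows from the symmetry $(\eta,Y)\mapsto(-\eta,m-Y)$.

(ii) Let $v=\operatorname{Var}(\alpha\mid Y)$. The link function applied to $Y/m$, minus $\eta$, is consistent for $\alpha$. Truncating this predictor to $[-M,M]$ shows that $\limsup\mathrm Ev\le\mathrm E(|\alpha|-M)_+^2$ for every $M$. Hence $\mathrm Ev\to0$.

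By Lemma 1(ii) and the Cauchy–Schwarz inequality, the third and fourth conditional cumulants are $O(\sqrt v)$. Thus $w\to1/t$ and $w',w''\to0$ in $L^2$. Also $r=\mathrm E(\alpha\mid Y)/t$, so $\mathrm Er=0$ and $\mathrm Er^2\le1/t$. Now (7) gives $\mathrm E\,\partial_tw\to-1/t^2$ and $\mathrm E\,\partial_tr\to0$.

(iii) By symmetry, $\bar\kappa=\rho=0$. As in (i),
$$\log L=-2mqe^{t/2}\cosh z+q^2R(q,z,t)$$
with $R$ smooth. Put $\zeta=2mqe^{t/2}$. On $\{Y=0\}$ we have $w=\zeta+O(q^2)$ and $\partial_tw=\zeta/2+O(q^2)$. At the finitely many other values of $Y$, both are $O(q)$, and $\Pr(Y\ne0)=O(q)$. Hence $\gamma\to\frac12$. ∎

## References

[1] Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* **58** 545–554.

[2] Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* **61** 383–385.

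[3] Stiratelli, R., Laird, N. and Ware, J. H. (1984). Random-effects models for serial observations with binary response. *Biometrics* **40** 961–971.

[4] Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. *J. Amer. Statist. Assoc.* **88** 9–25.

[5] Liao, J. G. and Lipsitz, S. R. (2002). A type of restricted maximum likelihood estimator of variance components in generalised linear mixed models. *Biometrika* **89** 401–409.

[6] Bellio, R. and Brazzale, A. R. (2011). Restricted likelihood inference for generalized linear mixed models. *Stat. Comput.* **21** 173–183.

[7] Maestrini, L., Hui, F. K. C. and Welsh, A. H. (2024). Restricted maximum likelihood estimation in generalized linear mixed models. arXiv:2402.12719.

[8] Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. *J. R. Stat. Soc. Ser. B* **84** 55–82.

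[9] Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

[10] Hopf, E. (1950). The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* **3** 201–230.

[11] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

[12] Ellis, R. S. and Newman, C. M. (1978). Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. *Trans. Amer. Math. Soc.* **237** 83–99.

[13] Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156** 153–201.

[14] Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *J. R. Stat. Soc. Ser. B* **49** 1–39.

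[15] Tierney, L. and Kadane, J. B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* **81** 82–86.
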